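# Short proofs for job scheduling with block-type conflict graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on parallel machines when jobs adjacent in a given block graph may not share a machine. Furmańczyk, Pikies, Sokołowska and Turowski proved that this problem has a PTAS for identical machines and unit time jobs. We give a short, self-contained proof of their theorem, with running time $n^{O(1/\varepsilon)}$ for $n$ jobs and any number of machines. It uses a greedy rule that never looks at the loads, and a dynamic program with a single merging step.

We also give short proofs of two other results of the same authors: the $2$-approximation for identical machines and arbitrary jobs, and the PTAS for uniform machines and a fixed number of blocks. For the latter, our running time has a larger exponent than theirs.

---

A company wants the expense reports of its staff checked by outside auditors. The staff work in teams, and a member of one team may lead further teams. To keep the checks independent, no auditor may handle two teammates, or a person together with that person's leader. How should the reports be distributed so that the audit ends as early as possible?

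Formally, we are given jobs $J=\{J_1,\dots,J_n\}$ with processing requirements $p_j$, machines $M_1,\dots,M_m$, and a *conflict graph* $G$ on $J$. A *schedule* assigns the jobs to machines so that adjacent jobs go to different machines. It is thus a proper coloring of $G$ with $m$ colors.

- On *identical machines* ($P$), job $J_j$ takes time $p_j$.
- On *uniform machines* ($Q$), it takes time $p_j/s_i$ on $M_i$, where $p_j$ and the speed $s_i$ are positive integers.

The *load* of a machine is the total time of its jobs. The *makespan* $C_{\max}$ is the largest load, and $C^{OPT}_{\max}$ is its minimum over all schedules. Problems are named in the usual three-field notation. A PTAS finds, for every fixed $\varepsilon\in(0,1]$, a schedule of makespan at most $(1+\varepsilon)C^{OPT}_{\max}$ in polynomial time.

Throughout, $G$ is a *block graph*, that is, its maximal $2$-connected subgraphs are cliques. It need not be connected. Its maximal cliques are its *blocks*, and it is given by the list of its blocks. A vertex lying in several blocks is a *cut-vertex*. A *$k$-block graph* has at most $k$ blocks, and hence at most $k-1$ cut-vertices.

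If a block has more than $m$ vertices, no schedule exists, so we exclude this case. Only the $n$ fastest machines are ever needed, and the case of one machine is trivial. We therefore assume that $2\le m\le n$.

The tree structure of the blocks can be described in the language of our example. Choose a root vertex in each component. Every block $B$ with at least two vertices has a unique vertex $v$ nearest to the root. We call $B\setminus\{v\}$ a *team* and $v$ its *leader*. In addition, each root forms a one-element team without a leader. Every other vertex lies in exactly one team, which comes from the first block on its way to the root. Listing the teams by distance from their roots, we obtain the following.

- **(T1)** The teams partition $J$, each has at most $m-1$ jobs, and the leader of a team belongs to an earlier team.
- **(T2)** Two jobs are adjacent if and only if they are teammates or one leads the team of the other.

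## 1 Previous work and our results

Bodlaender, Jansen and Woeginger [1] gave approximation algorithms for scheduling with conflict graphs, among them an FPTAS for bounded treewidth and a fixed number of identical machines. For disjoint cliques and identical machines there is a PTAS of Das and Wiese [2] and an EPTAS of Grage, Jansen and Klein [7]. On uniform machines, two cliques already make the problem strongly NP-hard, as shown by Page and Solis-Oba [9]. For block graphs, strong NP-hardness holds even with identical machines and unit time jobs, by the work of Gomes, Lima and dos Santos on equitable coloring [6].

Our main subject is the theorem of Furmańczyk, Pikies, Sokołowska and Turowski [5, Theorem 2.14] that this last problem has a PTAS. Their proof, the only one we know of, runs through twelve numbered statements and has three ingredients:

1. a dynamic program for bounded makespan, built from three subroutines;
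2. the FPTAS of [1], used when there are few machines;
3. the bound $\lceil n/(m-1)\rceil$ for a greedy algorithm that prefers lightly loaded machines, proved by an induction with seven cases.

We keep their plan, which is to be greedy when both $m$ and the makespan are large and to solve the problem exactly otherwise. The proof becomes simpler in two ways.

First, we change the greedy rule. Each job merely avoids the machines of its leader and of the previous $m-2$ jobs. The bound $\lceil n/(m-1)\rceil$ is then immediate, with no induction and no cases.

Second, one merging lemma replaces the three subroutines and also the appeal to [1]. Its states are multisets. Counting them in two ways shows that there are polynomially many when either the makespan or the number of machines is bounded.

The states themselves are essentially the patterns of [5]. Grouping color classes by type is also standard for graphs of bounded clique-width; see Espelage, Gurski and Wanke [4] and Rao [10]. Dell, Husfeldt and Nikabadi [3] track class sizes in that setting for a fixed number of colors. Our greedy rule is a variation on the folklore round-robin coloring of disjoint cliques. None of the cited results is used in our proofs.

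The PTAS for unit time jobs is proved in Sections 2.2 and 2.3. Sections 2.1 and 3 treat two further results of [5] and are independent of that proof. Table 1 gives an overview. We do not revisit the flow algorithm of [5] or its FPTAS for unrelated machines.

| Machines | Jobs | Conflict graph | Result | In [5] | Here |
|---|---|---|---|---|---|
| identical | arbitrary | block graph | ratio $2$, time $O(n\log m)$ | Theorem 2.2 | Theorem 2.1 |
| identical | unit time | block graph | PTAS, time $n^{O(1/\varepsilon)}$ | Theorem 2.14 | **Theorem 2.5** |
| uniform | arbitrary | $k$-block graph, $k$ fixed | PTAS | Theorem 3.4 | Theorem 3.2 |

*Table 1: The results reproved in this paper. The main theorem is in bold.*

## 2 Identical machines

### 2.1 General case

The following algorithm is the greedy algorithm of [5], apart from the treatment of the roots. Take the teams in order. Sort the jobs of the current team by non-increasing size. Sort the machines by non-decreasing load, omitting the leader's machine if there is a leader. Then give the $i$-th job to the $i$-th machine. By (T1) and (T2), this produces a schedule.

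**Theorem 2.1.** *This is a $2$-approximation algorithm for $P\mid G=\text{block graph}\mid C_{\max}$, and it runs in $O(n\log m)$ time.*

*Proof.* Let $p=\max_j p_j$, write $z^+=\max\{z,0\}$, and let $\ell_1,\dots,\ell_m$ be the current loads. Put $x=(\max_i\ell_i-p)^+$. We claim that after each team
$$\sum_i (x-\ell_i)^+\le x. \tag{1}$$

This holds at the start, and it is preserved by any step that leaves $x$ unchanged. Suppose that a step, starting from loads $\ell_i$, raises $x$ by $\delta>0$. Then some machine $M_h$ receives a job of size $r$ with $x+\delta=\ell_h+r-p$. Since $r\le p$ and $x\ge\ell_h-p$, we have $x+\delta\le\ell_h$ and $\delta\le r$.

Consider a machine $M_i$ other than the leader's. If $\ell_i\ge\ell_h$, its new term in (1) is zero. If $\ell_i<\ell_h$, it receives a job of size at least $r\ge\delta$, so its term does not grow. The term of the leader's machine grows by at most $\delta$. This proves (1).

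If $x=0$ at the end, then $C_{\max}\le p\le C^{OPT}_{\max}$. Otherwise some load equals $x+p$, and (1) gives $\sum_j p_j\ge mx+p-x$. Hence
$$C_{\max}=x+p\le\frac{\sum_jp_j+(m-2)p}{m-1}\le\frac{m+(m-2)}{m-1}\,C^{OPT}_{\max}=2C^{OPT}_{\max}.$$

With the loads kept in a heap, a team $U$ takes $O(|U|\log m)$ time. ∎

### 2.2 Unit time jobs, bounded makespan or few machines

Fix $k\in\{1,\dots,n\}$. In this subsection, a *coloring* of $X\subseteq J$ means a proper coloring of $G[X]$ with colors $1,\dots,m$, each used at most $k$ times.

A *piece* is a pair $(X,K)$, where $X\subseteq J$ and $K\subseteq X$ is a clique, possibly empty. In a coloring of $X$, a color class $I$ has *type*
$$(|I|,\,|I\cap K|)\in\{0,\dots,k\}\times\{0,1\}.$$
The *pattern* of the coloring is the multiset of the types of its $m$ classes, empty classes included. To *solve* a piece is to list all patterns that occur, with one coloring for each.

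Let $N$ be the number of multisets of at most $m$ types. Such a multiset can be described by its $2k+2$ multiplicities. It can also be described by a list of $m$ entries, each a type or a blank. Therefore
$$N\le\min\{(m+1)^{2k+2},\,(2k+3)^m\}\le n^{O(\min\{m,k\})}. \tag{2}$$

**Lemma 2.2.** *Let $(X,K)$ and $(Y,L)$ be solved pieces with $X\cap Y=\emptyset$. Suppose that the edges between $X$ and $Y$ are precisely the pairs in $K\times L$. Then each of the pieces $(X\cup Y,K)$ and $(X\cup Y,K\cup L)$ can be solved in time $N^3n^{O(1)}$.*

*Proof.* A class of type $s=(a,f)$ in $X$ and a class of type $t=(b,g)$ in $Y$ may share a color if and only if $a+b\le k$ and $f+g\le1$. Call such types *compatible*. The union of the two classes has type $(a+b,f)$ in the first of the new pieces and $(a+b,f+g)$ in the second. Write $s*t$ for whichever applies.

The colors on $Y$ can be permuted freely. So the patterns of the new piece are exactly the multisets obtained as follows: take a pattern $A$ of $(X,K)$ and a pattern $A'$ of $(Y,L)$, match their elements in compatible pairs $(s,t)$, and replace each pair by $s*t$.

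For any two multisets $A,A'$ of equal size, let $F(A,A')$ be the set of outcomes of such matchings. Then $F(\emptyset,\emptyset)=\{\emptyset\}$. For nonempty multisets, removing one pair gives
$$F(A,A')=\{\,Z+(s*t)\ :\ s\in A,\ t\in A'\text{ compatible},\ Z\in F(A-s,\,A'-t)\,\},$$
where $+$ and $-$ insert and delete one element.

Tabulate $F$ in order of size, up to size $m$, keeping one matching for each outcome. There are at most $N^2$ entries. Each has at most $N$ members and is computed from at most $m^2$ earlier entries. The table gives the new patterns, and the stored matchings tell us how to combine the stored colorings. ∎

**Theorem 2.3.** *Given an instance of $P\mid G=\text{block graph},\,p_j=1\mid C_{\max}$ and $k\in\{1,\dots,n\}$, in time $n^{O(\min\{m,k\})}$ one can find an optimal schedule or determine that $C^{OPT}_{\max}>k$.*

*Proof.* Let $D(v)$ consist of $v$, the members of the teams led by $v$, the members of the teams led by those, and so on. For a team $U$, let $D(U)=\bigcup_{u\in U}D(u)$.

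By (T2), the edges leaving $D(u)$ are precisely those joining $u$ to its teammates and to its leader. Hence Lemma 2.2 applies to each of the following merges. We perform them from the bottom of the hierarchy upwards. The starting pieces are trivial to solve.

- To solve $(D(U),U)$ for a team $U$ with a leader, start from $(\emptyset,\emptyset)$. Merge in $(D(u),\{u\})$ for each $u\in U$, retaining $K\cup L$.
- To solve $(D(v),\{v\})$, start from $(\{v\},\{v\})$. Merge in $(D(U),U)$ for each team $U$ led by $v$, retaining $K$.
- To solve $(J,\emptyset)$, start from $(\emptyset,\emptyset)$. Merge in $(D(r),\{r\})$ for each root $r$, retaining $K$.

There are at most $2n$ merges, so (2) gives the time bound. If $(J,\emptyset)$ has no pattern, then $C^{OPT}_{\max}>k$. Otherwise the best stored coloring is optimal, because the pattern of a schedule determines its makespan. ∎

### 2.3 Unit time jobs

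**Lemma 2.4.** *For a block graph with blocks of size at most $m$, a schedule with at most $\lceil n/(m-1)\rceil$ jobs on every machine can be found in $O(nm)$ time.*

*Proof.* List the jobs team by team, in the order of (T1). Give each job in turn a machine that is used neither by its leader, if it has one, nor by any job in the preceding $m-2$ positions of the list. At most $m-1$ machines are excluded, so this is always possible.

Two jobs on the same machine are then at least $m-1$ positions apart. Hence each machine gets at most $\lceil n/(m-1)\rceil$ jobs. Teammates are at most $m-2$ positions apart, so they get different machines. By (T2), the assignment is a schedule. ∎

We can now prove the main theorem.

**Theorem 2.5.** *The problem $P\mid G=\text{block graph},\,p_j=1\mid C_{\max}$ has a PTAS with running time $n^{O(1/\varepsilon)}$.*

*Proof.* Let $k=\lceil n/(m-1)\rceil$. By Lemma 2.4, $C^{OPT}_{\max}\le k$. If $\min\{m,k\}\le1+3/\varepsilon$, then Theorem 2.3 finds an optimal schedule in time $n^{O(1/\varepsilon)}$.

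Otherwise, return the schedule of Lemma 2.4. Since $m\,C^{OPT}_{\max}\ge n>(m-1)(k-1)$, its approximation ratio is at most
$$\frac{k}{C^{OPT}_{\max}}<\frac{m}{m-1}\cdot\frac{k}{k-1}<\Big(1+\frac{\varepsilon}{3}\Big)^2\le1+\varepsilon. \qquad ∎$$

## 3 Uniform machines

In this section $k$ is a fixed bound on the number of blocks. As in [5], and in the PTAS of Hochbaum and Shmoys [8] before it, we round the machine capacities geometrically and sweep through them. The sweep in [5] maintains configurations of unscheduled rounded jobs and converts them from one scale to the next. We instead cut each machine into $k$ slots. The jobs then enter only through counting inequalities, so they need not be rounded, classified or tracked.

**Lemma 3.1.** *Fix integers $k\ge1$ and $q\ge2$. Let $G$ be a disjoint union of cliques $B_1,\dots,B_k$, some possibly empty, and let any set of uniform machines and a rational $C>0$ be given. In polynomial time one can find a schedule of makespan at most $(1+\frac1q)(1+\frac kq)C$, or determine that no schedule has makespan at most $C$.*

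*Proof.* Let the *capacity* $c_i$ be $Cs_i$ rounded up to an integer power of $1+1/q$. A *split* of $M_i$ is a vector $x_i\in\{1,\dots,q\}^k$ with $\sum_b x_{i,b}\le q+k$. It reserves for $B_b$ a *slot* of size $x_{i,b}c_i/q$. We look for splits such that, for every $b$ and every $J_j\in B_b$,
$$|\{i: x_{i,b}c_i/q\ge p_j\}|\ \ge\ |\{J_l\in B_b: p_l\ge p_j\}|. \tag{3}$$

If a schedule of makespan at most $C$ exists, so do such splits. Take $x_{i,b}=\lceil qp_j/c_i\rceil$ if $M_i$ runs a job $J_j\in B_b$, and $x_{i,b}=1$ if it runs none. These vectors are splits, and every job has a slot of its own in which it fits, so (3) holds.

Conversely, if (3) holds, then the $t$-th largest job of $B_b$ fits into the $t$-th largest slot for $B_b$, for all $t$ and $b$. This gives a schedule in which the jobs of $M_i$ have total size at most $(1+k/q)c_i$, as required.

It remains to solve (3). Group the machines by capacity and order the groups by increasing capacity. Only the multiset of splits used in a group matters, so each group has at most $R=(m+1)^{q^k}$ options.

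On the left of (3), a machine with $c_i<p_j$ is never counted, and a machine with $c_i\ge qp_j$ is always counted. Thus each inequality depends only on the options of at most $w=\lceil\log_{1+1/q}q\rceil$ consecutive groups.

First check the inequalities that depend on no group. Then sweep through the groups, checking each remaining inequality when its last group is reached. Among the partial solutions that agree on the last $w$ groups, it suffices to keep one. There are at most $m$ steps, and each examines at most $R^{w+1}$ candidates. ∎

**Theorem 3.2.** *For every fixed $k$, the problem $Q\mid G=k\text{-block graph}\mid C_{\max}$ has a PTAS.*

*Proof.* A machine runs at most one job of each block. So there are at most $H=m(n+1)^k$ possible pairs consisting of a machine and its nonempty set of jobs.

Fix an optimal schedule. Guess a pair that attains its makespan, which gives $C=C^{OPT}_{\max}$. Guess also its pairs that contain a cut-vertex, of which there are at most $k-1$. Set aside the machines and jobs of the latter pairs. The remaining conflict graph is a disjoint union of at most $k$ cliques, and it has a schedule of makespan at most $C$ on the remaining machines.

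Lemma 3.1 with $q=\lceil3k/\varepsilon\rceil$ now completes the schedule, with makespan at most
$$\Big(1+\frac1q\Big)\Big(1+\frac kq\Big)C\le\Big(1+\frac{3k}{q}\Big)C\le(1+\varepsilon)C^{OPT}_{\max}.$$
There are at most $(H+1)^k$ guesses. We try them all and return the best valid schedule found. ∎

The exponent in this running time depends on $k$ and $\varepsilon$, and it grows faster than the one in [5].

## 4 Open problems

The greedy branch of Theorem 2.5 takes $O(nm)$ time for every $\varepsilon$, so only the exact branch has an exponent depending on $\varepsilon$. Can that branch be replaced so as to give an EPTAS? Our arguments also leave untouched the questions of [5], in particular whether the ratio $2$ in Theorem 2.1 can be lowered and whether Theorem 2.5 extends to uniform machines.
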